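\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{openqs}{Open Questions}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\re}{\operatorname{Re}}

\title[A Uniform Circle Theorem for Pseudospectra]{A Uniform Circle Theorem for the Pseudospectra of Matrices and Finite Rank Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The components of the $\epsilon$-pseudospectrum of a fixed matrix are known to approach disks as $\epsilon\to0$. We prove a version of this theorem that is uniform over all matrices. Let $A\in\C^{N\times N}$ and $0<\delta\le 1/50$. For all $\epsilon>0$ outside an exceptional set, every boundary curve of $\sigma_\epsilon(A)$ lies within a factor $e^{\pm\delta}$ of a circle whose radius is determined by a Laurent coefficient of the resolvent. Up to an absolute constant, the logarithmic measure of the exceptional set is at most $N^2\log\frac{2}{N\delta}$ if $N\delta\le1$, and at most $\frac{N\log N}{\delta\log(1/\delta)}$ if $N\delta>1$. Bidiagonal matrices show that both orders are optimal for $N\ge2$. We also compute the second term in the expansion as $\epsilon\to0$.
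\end{abstract}

\maketitle

\section{Introduction}

Pseudospectra measure the sensitivity of eigenvalues, and they are a standard tool in the study of non-normal matrices and operators; see \cite{TE} for an overview. Their shape is simplest when $\epsilon$ is very small. The Asymptotic Union of Disks Theorem of Gong, Meyerson, Meza, Stoiciu and Ward \cite[Theorem 4.2]{GMMSW} says that, as $\epsilon\to0$, the component of $\sigma_\epsilon(A)$ around an eigenvalue $\lambda$ is a disk of radius $(C_\lambda\epsilon)^{1/n}$ up to an error $o(\epsilon^{1/n})$. Here $n$ is the size of the largest Jordan block for $\lambda$. This theorem and its known refinements apply only below a threshold that depends on $A$ and can be arbitrarily small. They give no information once two distinct eigenvalues share a component.

In this paper we remove the threshold and the dependence on $A$. For an integer $d\ge1$ and $0<\delta\le1/50$, put
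\begin{equation}\label{eq:K}
K(d,\delta)=\begin{cases}
d^2\log\dfrac{2}{d\delta}, & d\delta\le1,\\[2ex]
\dfrac{d\log d}{\delta\log(1/\delta)}, & d\delta>1.
\end{cases}
\end{equation}
Let $A$ be any matrix whose minimal polynomial has degree $d$. Our main result, Theorem \ref{thm:main}, states that every boundary curve of $\sigma_\epsilon(A)$ is within a factor $e^{\pm\delta}$ of a circle, unless $\epsilon$ belongs to a set $\mathcal E\subset(0,\infty)$ with
\[
\int_{\mathcal E}\frac{d\epsilon}{\epsilon}\le C\,K(d,\delta).
\]
The constant $C$ is absolute, so the bound involves no eigenvalue gap, condition number or norm of $A$. The radii are given by an extension of the formula $(C_\lambda\epsilon)^{1/n}$ to clusters of eigenvalues and to holes of the pseudospectrum. Theorem \ref{thm:sharp} shows that for $d\ge2$ the bound is optimal up to the value of $C$, simultaneously in $d$ and $\delta$.

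Section \ref{sec:pseudo} contains the definitions and reviews earlier work. Section \ref{sec:level} develops estimates for the level curves of the resolvent norm, ending with the case of a nested family of curves. In Section \ref{sec:main} we prove the main theorem, and we also replace the error $o(\epsilon^{1/n})$ of \cite{GMMSW} by an explicit second term (Theorem \ref{thm:second}). Section \ref{sec:bidiag} constructs the extremal bidiagonal matrices, and Section \ref{sec:rank} treats finite rank operators.

\section{Pseudospectra}\label{sec:pseudo}

\subsection{Definitions and Known Results}

Let $A\in\C^{N\times N}$, let $R(z)=(z-A)^{-1}$, and let $\|\cdot\|$ be the operator norm induced by the Euclidean norm. We set $\|R(z)\|=\infty$ on the spectrum $\sigma(A)$, and write $B(c,r)$ for an open disk.

\begin{defn}
The $\epsilon$-pseudospectrum of $A$ is $\sigma_\epsilon(A)=\{z:\|R(z)\|>1/\epsilon\}$. Its component containing an eigenvalue $\lambda$ is denoted by $\sigma_\epsilon(A)\restriction_\lambda$.
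\end{defn}

The theorem that we improve can be stated as follows.

\begin{thm}[{\cite[Theorem 4.2]{GMMSW}}]\label{thm:old}
Let $\lambda\in\sigma(A)$ have spectral projection $P$ and largest Jordan block of size $n$. Put $C_\lambda=\|(A-\lambda)^{n-1}P\|$ and $\rho=(C_\lambda\epsilon)^{1/n}$. Then, as $\epsilon\to0$,
\[
B(\lambda,\rho-o(\rho))\subseteq\sigma_\epsilon(A)\restriction_\lambda\ \subseteq B(\lambda,\rho+o(\rho)).
\]
\end{thm}

The growth rate goes back to Karow, and Burke, Lewis and Overton \cite{BLOgrowth} relate it to Lidskii's perturbation theory. Karow \cite{Karow} determined the limit shapes for structured perturbations. For a nonderogatory eigenvalue, \cite{BLO03} expands $\|R(z)\|^{-1}$ with error $O(|z-\lambda|^{n+1})$. By \cite{BLOconvex}, small pseudospectra have convex components for all matrices near a given nonderogatory matrix. The growth of the diameter and area of a component is studied in \cite{AGV}, and expansions for the sizes of components appear in \cite{Lui}. All of these are local results, valid for $\epsilon$ small in terms of a given matrix. We know of no earlier version of Theorem \ref{thm:old} that is uniform in $A$.

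\subsection{Round and Regular Curves}

A uniform theorem has to allow for holes. Consider the following example, of the type introduced by Demmel \cite{Demmel}. Let $S$ be the $3\times3$ nilpotent Jordan block and let $A=(I+MS)^{-1}$ with $M>0$. Then
\[
-R(z)=\frac{I}{1-z}+\frac{MS}{(1-z)^2}+\frac{M^2zS^2}{(1-z)^3}.
\]
If $1+M<1/\epsilon<4M^2/27$, then $\sigma_\epsilon(A)$ contains the circle $|z|=1/2$ but not its center. The logarithmic length of this range of $\epsilon$ is unbounded as $M\to\infty$. We therefore work with the individual boundary curves.

The function $1/(1+\|R(z)\|)$ is continuous and semialgebraic on the Riemann sphere. By Shiota's theorem \cite{Shiota}, such a function becomes affine on each simplex of a finite triangulation, after a homeomorphism. The vertices give finitely many values of $\epsilon$, which we call \emph{singular}. For every other $\epsilon$, the set $\partial\sigma_\epsilon(A)=\{\|R\|=1/\epsilon\}$ is a finite union of disjoint Jordan curves. These curves are semialgebraic, hence rectifiable. Between consecutive singular values they foliate finitely many topological annuli, with one curve for each $\epsilon$ in each annulus.

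\begin{defn}
A Jordan curve $\Gamma$ with interior $\Omega_\Gamma$ is \emph{$\delta$-round} if there are $c\in\C$ and $\rho>0$ such that
\begin{equation}\label{eq:round}
B(c,e^{-\delta}\rho)\subseteq\Omega_\Gamma\subseteq B(c,e^{\delta}\rho).
\end{equation}
\end{defn}

For a positively oriented boundary curve $\Gamma$ of $\sigma_\epsilon(A)$, a point $c\in\Omega_\Gamma$ and $n\in\mathbb Z$, let
\[
R_n=R_n(\Gamma,c)=\frac1{2\pi i}\oint_\Gamma(z-c)^{n-1}R(z)\,dz.
\]
Let $P_\Gamma$ be the spectral projection for the eigenvalues inside $\Gamma$. Then $R_n=(A-c)^{n-1}P_\Gamma$ for $n\ge1$. For $n\le0$ we have $R_n=-(A-c)^{n-1}(I-P_\Gamma)$, with the inverse taken on the range of $I-P_\Gamma$.

\begin{defn}\label{def:regular}
A boundary curve $\Gamma$ of $\sigma_\epsilon(A)$ is \emph{$\delta$-regular about $c\in\Omega_\Gamma$} if \eqref{eq:round} holds with
\[
\rho=\big(\epsilon\,\|R_n(\Gamma,c)\|\big)^{1/n}
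\]
for some integer $n\ne0$. It is \emph{$\delta$-regular} if this holds for some $c$, where $c$ is required to be an eigenvalue if $\Gamma$ encloses one.
\end{defn}

The conclusion of Theorem \ref{thm:old} has exactly this form, with $c=\lambda$. Negative values of $n$ are needed for holes.

\begin{notation}
Throughout, $0<\delta\le1/50$. The letter $C$ denotes positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ are absolute, except in Subsection \ref{sub:second}. We write $\cA_\ell=\{e^{-\ell}<|z|<e^\ell\}$.
\end{notation}

\section{Level Curves of the Resolvent Norm}\label{sec:level}

\subsection{Length and Area}

Let $p$ be the minimal polynomial of $A$ and let $d=\deg p$. Then $Q=pR$ is a monic matrix polynomial of degree $d-1$, and $Q(z)\neq0$ for every $z$. Thus $\log\|Q\|$ is locally Lipschitz and subharmonic, and it equals $(d-1)\log|z|+o(1)$ at infinity. Its Riesz measure $\mu=\frac1{2\pi}\Delta\log\|Q\|$ therefore has mass $d-1$. Let $\nu$ count the zeros of $p$ with multiplicity, and put
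\[
u=\log\|R\|,\qquad \omega=\nu-\mu,\qquad \tau=\nu+\mu.
\]
Then $\Delta u=-2\pi\omega$ and $\tau(\C)<2d$. A set of $\tau$-measure less than $1$ contains no eigenvalue. We refer to \cite{Ransford} for the potential theory used below.

Let $\cT$ be the set of all boundary curves for all nonsingular $\epsilon$. It is a finite disjoint union of open intervals, each parametrized by the \emph{level} $t=\log(1/\epsilon)$. For $\mathcal F\subseteq\cT$ we write $|\mathcal F|$ for the Lebesgue measure in these parameters. It is an upper bound for the measure of the set of levels that occur in $\mathcal F$. All families below are Borel; in particular, regularity is a semialgebraic condition for each $n$. The coarea formula gives, for Borel $\varphi\ge0$,
\begin{equation}\label{eq:coarea}
\int_{\cT}\int_\Gamma\varphi\,|dz|\,dt=\int_{\C}\varphi\,|\nabla u|\,dx\,dy.
\end{equation}
Our first lemma is a form of the classical length--area principle \cite{HaymanMV}.

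\begin{lem}\label{lem:LA}
Let $q\ge0$ and $L>0$. Suppose that every $\Gamma\in\mathcal F$ satisfies $|\omega(\Omega_\Gamma)|\le q$ and $\int_{\Gamma\cap\cA_1}|dz|/|z|\ge L$. Then $|\mathcal F|\le8\pi^2q/L^2$.
\end{lem}

\begin{proof}
For almost every $\Gamma\in\cT$ we have $\int_\Gamma|\nabla u|\,|dz|=2\pi|\omega(\Omega_\Gamma)|$. To see this, let $t$ be the level of $\Gamma$ and let $h>0$ be small. Let $\chi$ equal $0$ outside $\Gamma$, equal $|u-t|/h$ on the inner collar of $\Gamma$ where $|u-t|\le h$, and equal $1$ in the rest of $\Omega_\Gamma$. Then $\int\nabla u\cdot\nabla\chi\,dx\,dy=2\pi\int\chi\,d\omega$. Apply \eqref{eq:coarea} to the left side and let $h\to0$; the identity follows from Lebesgue's differentiation theorem.

By the Cauchy--Schwarz inequality, almost every $\Gamma\in\mathcal F$ now satisfies
\[
L^2\le2\pi q\int_{\Gamma\cap\cA_1}\frac{|dz|}{|z|^2|\nabla u|}.
\]
Integrate over $\mathcal F$, using \eqref{eq:coarea} and $\int_{\cA_1}|z|^{-2}\,dx\,dy=4\pi$.
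\end{proof}

\subsection{Regions of Small Mass}

The measure $\mu$ has no atoms, so its mass cannot be counted in units as that of $\nu$ can. The next two lemmas make up for this. The first uses the argument of the boundary Schwarz lemma \cite{Osserman}.

\begin{lem}\label{lem:shallow}
The levels of the curves $\Gamma\in\cT$ with $\tau(\Omega_\Gamma)<1/2$ form a set of measure at most $3d$.
\end{lem}

\begin{proof}
Let $\Gamma$ be such a curve, of level $t$. It encloses no eigenvalue. Put $\eta=\mu(\Omega_\Gamma)$, fix $z\in\Omega_\Gamma$, and let $\varphi$ map the unit disk conformally onto $\Omega_\Gamma$ with $\varphi(0)=z$. For $G=e^{-t}R\circ\varphi$, the function $\log\|G\|$ is subharmonic, has boundary values $0$, and has Riesz mass $\eta$. By Jensen's formula its mean over the circle of radius $r<1$ is at least $\eta\log r$. Let $\gamma=\|G(0)\|\le1$. The Schwarz--Pick lemma, applied to $y^*Gx$ for all unit vectors $x,y$, gives
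\[
r^\eta\le\max_{|\zeta|=r}\|G(\zeta)\|\le\frac{r+\gamma}{1+\gamma r}.
\]
Comparing derivatives at $r=1$, we get $\eta\ge(1-\gamma)/(1+\gamma)$. Hence
\[
0\le t-u(z)\le\log\frac{1+\eta}{1-\eta}\le3\eta .
\]
So the levels of all curves in $\overline{\Omega}_\Gamma$ lie in an interval of length $3\mu(\Omega_\Gamma)$.

The family in the statement is a finite union of intervals of $\cT$, hence an increasing union of compact subfamilies. Each of these has finitely many outermost curves, and their interiors are disjoint. Its levels therefore have measure at most $3\mu(\C)$.
\end{proof}

We shall use the kernel
\[
\Lambda(z,w)=\begin{cases}\log|1-w/z|,&|w|\le1,\\ \log|1-z/w|,&|w|>1.\end{cases}
\]
Suppose that $\cA_\ell$ contains no eigenvalue, and put $U(z)=\int_{\cA_\ell}\Lambda(z,w)\,d\mu(w)$. Then $u-U$ is harmonic on $\cA_\ell$, so we can write
\begin{equation}\label{eq:neck}
u=\kappa-q\log|z|+\re f+U\quad\text{on }\cA_\ell,
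\end{equation}
with $\kappa,q$ real and $f$ holomorphic.

\begin{lem}\label{lem:neck}
There is an absolute constant $\ell_0\ge3$ with the following property. Suppose that $\ell\ge\ell_0$ and $\tau(\cA_\ell)\le1/4$. Given a decomposition \eqref{eq:neck}, let $n$ be an integer nearest to $q$, and let $G_0$ be the constant Laurent coefficient of $G=z^ne^{-\kappa-f}R$. Then each of
\[
\tau(\overline{\cA}_1),\qquad |n-q|,\qquad \big|\,\|G_0\|-1\big|,\qquad \max_{|z|=1}\|G(z)-G_0\|
\]
is at most $Ce^{-\ell/4}$.
\end{lem}

\begin{proof}
We have $\log\|G\|=U+(n-q)\log|z|$ and $\Lambda(z,w)\le\log2+\big|\log|z|\big|$. Hence $\|G\|\le2e^{3\ell/4}$ on $\cA_\ell$. By Cauchy's estimate, the coefficient of $z^j$ in $G$ has norm at most $2e^{3\ell/4-|j|\ell}$. Summing over $j\neq0$ gives $\|G-G_0\|\le Ce^{-\ell/4}$ on $\overline{\cA}_2$.

Let $\overline U(x)$ be the mean of $U$ over $|z|=e^x$. Jensen's formula gives $\overline U\ge0$, $\overline U(0)=0$ and
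\[
\overline U(2)+\overline U(-2)=\int_{\cA_\ell}\big(2-\big|\log|w|\big|\big)^+d\mu(w)\ge\tau(\overline{\cA}_1).
\]
Since $\overline U(0)=0$, we have $\|G\|=1$ somewhere on the unit circle. Thus $\|G_0\|=1+O(e^{-\ell/4})$. If $\ell_0$ is large, it follows that $\log\|G\|=O(e^{-\ell/4})$ on $\overline{\cA}_2$. Taking means, we find
\[
\overline U(\pm2)\pm2(n-q)=O(e^{-\ell/4}).
\]
The sum of these two relations bounds $\tau(\overline{\cA}_1)$. Together with $\overline U\ge0$, they also bound $|n-q|$.
\end{proof}

\subsection{Nested Curves}

A \emph{chain} is a nonempty compact subset of $\cT$ whose curves have nested interiors. It has an innermost and an outermost curve. Put
\[
\psi(m)=m\log\Big(1+\frac1{m\delta}\Big).
\]
This function is increasing for $m>0$, and $\psi(m)\le1/\delta$.

\begin{prop}\label{prop:chain}
Consider a chain whose innermost and outermost curves $\Gamma_1,\Gamma_0$ have interiors $\Omega_1\subseteq\Omega_0$. Let $c\in\Omega_1$, $m\ge\max(1,\tau(\Omega_0))$ and $k=\tau(\Omega_0\setminus\Omega_1)$. Then the set $\cB$ of curves of the chain that are not $\delta$-regular about $c$ satisfies
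\[
|\cB|\le C\big(m\log(1/\delta)+k\,\psi(m)\big).
\]
\end{prop}

The last two steps of the proof compare the resolvent with one term of its Laurent series, in the spirit of the Wiman--Valiron method \cite{HaymanWV}.

\begin{proof}
\textbf{Step 1: Reduction to one scale.}
Take $c=0$, and put $a=\max_{\Gamma_1}\log|z|$ and $b=\min_{\Gamma_0}\log|z|$. On each curve of the chain, $\log|z|$ has maximum at least $a$ and minimum at most $b$. So it takes a value in $[a,b]\cup\{a\}$, where $[a,b]$ may be empty. For $s\in\mathbb Z$, let $\cB_s$ be the set of curves in $\cB$ on which $\log|z|$ takes a value in $[s-\frac12,s+\frac12]$.

Replacing $A$ by $e^{-s}A$ rescales the plane, translates all levels, and preserves regularity. After this rescaling, Lemma \ref{lem:LA} with $L=1/2$ gives
\begin{equation}\label{eq:trivial}
|\cB_s|\le Cm .
\end{equation}
The set $\cB$ is covered by the $\cB_s$ with $a+3\le s\le b-3$ and a bounded number of others. By \eqref{eq:trivial} the others contribute at most $Cm$. We may thus assume $b-a\ge6$.

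The annulus $\mathcal R=\{a<\log|w|<b\}$ lies in $\Omega_0\setminus\Omega_1$. For the integers $i$ with $1\le i<4\tau(\mathcal R)$, let
\[
s_i=\inf\big\{x:\tau(\{a<\log|w|\le x\})\ge i/4\big\}.
\]
There are at most $4k$ of these quantiles. If an interval $I\subseteq(a,b)$ contains $j$ of them, counted with multiplicity, then
\begin{equation}\label{eq:quantile}
\tau(\{\log|w|\in I\})\le(j+1)/4.
\end{equation}
Define
\[
E(x)=me^{-|x-a|/4}+me^{-|x-b|/4}+\sum_ie^{-|x-s_i|/4}.
\]
We shall prove that
\begin{equation}\label{eq:local}
|\cB_s|\le CE(s)/\delta\qquad(a+3\le s\le b-3).
\end{equation}
This suffices. Indeed, $\sum_{s\in\mathbb Z}\min(1,ye^{-|s-x|/4})\le C\log(1+y)$ for all real $x$ and $y>0$. Applying this to each term of $E$ gives
\[
\sum_s\min\big(m,E(s)/\delta\big)\le Cm\log(1/\delta)+Ck\,\psi(m).
\]
To prove \eqref{eq:local}, we rescale so that $s=0$, and we write $E=E(0)$.

\textbf{Step 2: Approximation by a radial function.}
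Let $\ell(x)$ be the distance from $x$ to the set consisting of $a$, $b$ and the $s_i$. Then $e^{-\ell(x)/4}\le E(x)$. We claim that for $x\in[a,b]$,
\begin{equation}\label{eq:mass}
\tau\big(\{w\in\mathcal R:\ x-1\le\log|w|\le x+1\}\big)\le CE(x).
\end{equation}
If $\ell(x)\ge\ell_0$, this follows from \eqref{eq:quantile} with $j=0$ and a rescaling of Lemma \ref{lem:neck}. Otherwise $E(x)\ge e^{-\ell_0/4}$, and $[x-1,x+1]$ contains at most $e^{1/4}E(x)$ quantiles, so \eqref{eq:quantile} gives the claim directly.

By the Poisson--Jensen formula, $u$ is a constant plus the Green potential of $\omega$ on $\Omega_0$. The Green function of $\Omega_0$ equals $-\log|z-w|+\int\log|z-\zeta|\,dh_w(\zeta)$, where $h_w$ is harmonic measure at $w$. Hence
\[
u(z)=\text{const}-\int\log|z-w|\,d\omega^*(w)\qquad(z\in\Omega_0),
\]
where $\omega^*$ is the sum of $\omega|_{\Omega_0}$ and a signed measure on $\Gamma_0$ of total variation at most $m$. In particular $|\omega^*|(\C\setminus\mathcal R)\le2m$. Combine this with \eqref{eq:mass} for integer $x$, and with $E(x)\le e^{|x|/4}E$. We obtain
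\begin{equation}\label{eq:tail}
\int\min(|w|,|w|^{-1})\,d|\omega^*|(w)\le CE,\qquad\tau(\cA_2)\le CE.
\end{equation}
Put $q=\omega(\{|w|\le1\})$ and $V(z)=-\int\Lambda(z,w)\,d\omega^*(w)$. For some real $\kappa$,
\begin{equation}\label{eq:radial}
u=\kappa-q\log|z|+V\quad\text{on }\Omega_0\setminus\{0\}.
\end{equation}
The function $V$ has mean zero on the unit circle. The integral of $|\Lambda(\cdot,w)|+|\nabla\Lambda(\cdot,w)|$ over $\cA_2$ is at most $C\min(|w|,|w|^{-1})$. Therefore
\begin{equation}\label{eq:sobolev}
\int_{\cA_2}\big(|V|+|\nabla V|\big)\,dx\,dy\le CE.
\end{equation}

\textbf{Step 3: The shape of the curves.}
We now discard from $\cB_0$ a bounded number of families, each of measure at most $CE/\delta$, and show that no curve remains. In polar coordinates, along almost every level curve,
\[
\big|d\log|z|\big|=\frac{|\partial_\theta u|}{|z|^2|\nabla u|}\,|dz|.
\]
Since $\partial_\theta u=\partial_\theta V$, formulas \eqref{eq:coarea} and \eqref{eq:sobolev} give
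\[
\int_{\cT}\int_{\Gamma\cap\cA_1}\big|d\log|z|\big|\,dt\le CE.
\]
Discard the curves for which the inner integral exceeds $\delta/2$. Each remaining curve $\Gamma$ meets $\overline{\cA}_{1/2}$. It must therefore lie in $\cA_1$, and the range $I_\Gamma$ of $\log|z|$ on $\Gamma$ is an interval of length at most $\delta/2$. Since $\Gamma$ surrounds $0$, we also have $|\omega(\Omega_\Gamma)-q|\le\tau(\cA_1)\le CE$.

Let $c_1\in(0,1)$ be a small absolute constant, to be chosen last. If $E\ge c_1\delta|q|$, then Lemma \ref{lem:LA} shows that the remaining curves have measure at most $C(|q|+E)\le CE/(c_1\delta)$, and we are done. So assume that
\begin{equation}\label{eq:dominant}
E<c_1\delta|q|.
\end{equation}
The constants in the rest of the proof do not depend on $c_1$.

By \eqref{eq:sobolev} and Fubini's theorem, there is a radial segment crossing $\cA_1$ on which $V$ is absolutely continuous and the integral of $|V|+|\partial_rV|$ is at most $CE$. On this segment $|V|\le CE$. Every remaining curve $\Gamma$ meets the segment at some point $z_0$, so its level satisfies
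\begin{equation}\label{eq:level}
t=\kappa-q\log|z_0|+O(E).
\end{equation}
It remains to find an integer $n\neq0$ for which $\log\rho=(\log\|R_n\|-t)/n$ is within $\delta/2$ of $I_\Gamma$. Then $\Gamma$ is $\delta$-regular about $0$, contrary to $\Gamma\in\cB$. In both cases below we shall have $n=q+O(E)$. By \eqref{eq:dominant}, this implies $|n|\ge|q|/2>0$ when $c_1$ is small.

\textbf{Step 4: The radius when $E$ is small.}
Suppose that $E\le c_2$, where $c_2>0$ is a sufficiently small absolute constant. Then $\ell=\ell(0)\ge\ell_0$, and $\tau(\cA_\ell)\le1/4$. Formula \eqref{eq:radial} is a decomposition of the form \eqref{eq:neck}, with
\[
f(z)=-\int_{|w|\le e^{-\ell}}\log(1-w/z)\,d\omega^*(w)-\int_{|w|\ge e^{\ell}}\log(1-z/w)\,d\omega^*(w).
\]
By \eqref{eq:tail}, $|f|\le CE$ on the unit circle. Take $n$ and $G$ from Lemma \ref{lem:neck}, so that $n=q+O(E)$. As $\cA_\ell$ contains no eigenvalue, $R_n$ is the mean of $z^nR=e^{\kappa+f}G$ over the unit circle. Thus $R_n=e^\kappa(G_0+O(E))$, and $\log\|R_n\|=\kappa+O(E)$ because $c_2$ is small. With \eqref{eq:level} this gives
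\[
\big|\log\rho-\log|z_0|\big|\le CE/|n|\le Cc_1\delta\le\delta/2.
\]

\textbf{Step 5: The radius when $E>c_2$.}
Let $p_0(z)=\sum_{i=0}^h\alpha_iz^i$ be the monic factor of $p$ that collects its zeros in $\cA_2$. By \eqref{eq:tail}, $h\le CE$, and so $\sum|\alpha_i|\le(1+e^2)^h\le e^{CE}$. The function $F=e^{-\kappa}p_0R$ is holomorphic on $\cA_2$; write $F=\sum_{j\in\mathbb Z}F_jz^{-j}$. The function
\[
\log\|F\|+q\log|z|=V+\log|p_0|
\]
is subharmonic on $\cA_2$, and its $L^1$ norm there is at most $CE$. It is therefore at most $CE$ on $\overline{\cA}_1$. Cauchy's estimate on the circles $|z|=e^{\pm1}$ yields
\[
\|F_j\|\le e^{CE-|j-q|}.
\]
On the other hand, $\log\|F\|$ has nonnegative mean on the unit circle, since $p_0$ is monic. Hence $\sum_j\|F_j\|\ge1$. The terms with $|j-q|>CE+3$ contribute less than $1/2$ to this sum. As $E>c_2$, there is thus an index $j=q+O(E)$ with $\|F_j\|\ge e^{-CE}$.

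Computing $F_j$ by integration along $\Gamma$, we find $e^\kappa F_j=\sum_i\alpha_iR_{j+i}$. So some $n=q+O(E)$ satisfies $\|R_n\|\ge e^{\kappa-CE}$. By \eqref{eq:level} and \eqref{eq:dominant}, for small $c_1$,
\[
n\log\rho\ge n\log|z_0|-CE\ge\min_\Gamma\big(n\log|z|\big)-\delta|n|/2.
\]
For the reverse inequality, discard the curves with $\int_\Gamma|dz|/|z|>e^{\delta|q|/4}$. By Lemma \ref{lem:LA} their measure is at most $C|q|e^{-\delta|q|/2}\le C/\delta\le CE/\delta$. For the other curves, a direct estimate of the integral defining $R_n$ gives
\[
n\log\rho\le\max_\Gamma\big(n\log|z|\big)+\delta|q|/4\le\max_\Gamma\big(n\log|z|\big)+\delta|n|/2.
\]
Thus $\log\rho$ is within $\delta/2$ of $I_\Gamma$. This proves \eqref{eq:local}.
\end{proof}

\section{Uniform Circle Theorem}\label{sec:main}

\subsection{The Uniform Bound}

We pass from nested curves to all curves by cutting $\cT$ into nested families according to the mass that they enclose.

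\begin{thm}\label{thm:main}
Let $A\in\C^{N\times N}$ have minimal polynomial of degree $d$, and let $0<\delta\le1/50$. There is a set $\mathcal E\subset(0,\infty)$ with
\[
\int_{\mathcal E}\frac{d\epsilon}{\epsilon}\le C\,K(d,\delta)\le C\,K(N,\delta)
\]
such that, for every positive $\epsilon\notin\mathcal E$, the boundary of $\sigma_\epsilon(A)$ is a finite union of disjoint $\delta$-regular Jordan curves. Here $K$ is defined by \eqref{eq:K} and $C$ is an absolute constant.
\end{thm}

\begin{proof}
The function $K$ is increasing in $d$, which gives the second inequality. There are finitely many singular values of $\epsilon$. By Lemma \ref{lem:shallow}, the curves with $\tau(\Omega_\Gamma)<1/2$ account for a set of levels of measure at most $3d\le CK(d,\delta)$. Fix $L\ge2$, and divide the other curves into generations
\[
\mathcal G=\{\Gamma\in\cT:\ M\le\tau(\Omega_\Gamma)<LM\},\qquad M=L^j/2,\quad j=0,1,\dots.
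\]
At most $1+\log(4d)/\log L$ generations are nonempty. Fix one of them.

Any two interiors of curves in $\cT$ are nested or disjoint. Choose curves in $\mathcal G$ with pairwise disjoint interiors $D_1,\dots,D_J$, with $J$ as large as possible. Then $J\le2d/M$. For $\Gamma\in\mathcal G$ put
\[
S(\Gamma)=\{i:\ D_i\cap\Omega_\Gamma\ne\emptyset\}.
\]
This set is nonempty by the maximality of $J$. If $\Omega_\Gamma\subseteq\Omega_{\Gamma'}$, then $S(\Gamma)\subseteq S(\Gamma')$. If $\Omega_\Gamma$ and $\Omega_{\Gamma'}$ are disjoint, then so are $S(\Gamma)$ and $S(\Gamma')$. Indeed, if both interiors met $D_i$, neither could contain it, so both would lie in $D_i$. Replacing $D_i$ by these two would increase $J$.

Any two of the sets $S(\Gamma)$ are thus nested or disjoint, so there are at most $2J-1$ different ones. Sort the curves of $\mathcal G$ into classes according to $S(\Gamma)$ and according to whether they enclose an eigenvalue. There are at most $8d/M$ classes. Each is a finite union of intervals of $\cT$, and its curves are nested. For two different classes, either all interiors of one are disjoint from all interiors of the other, or all interiors of one are contained in all interiors of the other.

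Choose any chain in each class. By the last observation, the sets $\Omega_0\setminus\Omega_1$ of these chains are pairwise disjoint. Their masses $k$ therefore add up to at most $2d$. Apply Proposition \ref{prop:chain} to each chain with $m=\min(LM,2d)$, taking $c$ to be an eigenvalue if $\Omega_1$ contains one. Now let the chains exhaust their classes. We find that the curves of $\mathcal G$ that are not $\delta$-regular have measure at most
\[
C\,\frac{8d}{M}\,LM\log\frac1\delta+C\,d\,\psi(2d).
\]
The sum over all generations is at most
\begin{equation}\label{eq:total}
C\,d\,\Big(L\log\frac1\delta+\psi(2d)\Big)\Big(1+\frac{\log(4d)}{\log L}\Big).
\end{equation}

If $d\delta\le1$, take $L=2\sqrt d$. The last factor in \eqref{eq:total} equals $3$. Both $\psi(2d)$ and $L\log\frac1\delta=2\sqrt d\,(\log d+\log\frac1{d\delta})$ are at most $Cd\log\frac2{d\delta}$.

If $d\delta>1$, take $L=\delta^{-1/2}$. Then $L\log\frac1\delta+\psi(2d)\le C/\delta$, and the last factor is at most $C\log d/\log(1/\delta)$.

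In both cases \eqref{eq:total} is at most $CK(d,\delta)$.
\end{proof}

\subsection{The Second Term as $\epsilon\to0$}\label{sub:second}

For a fixed matrix, the error in Theorem \ref{thm:old} can be identified by an elementary perturbation argument. In this subsection the implied constants may depend on $A$.

Let $\lambda$, $n$ and $C_\lambda$ be as in Theorem \ref{thm:old}, and write $R(z)=\sum_{j\le n}R_j(z-\lambda)^{-j}$ near $\lambda$. Then $C_\lambda=\|R_n\|$. Let $H$ be the orthogonal compression of
\[
\frac{R_n^*R_{n-1}}{nC_\lambda^2}\quad\text{to the subspace}\quad\ker\big(C_\lambda^2-R_n^*R_n\big).
\]
Let $W(H)$ be its numerical range and $w(H)$ its numerical radius.

\begin{thm}\label{thm:second}
Put $\rho=(C_\lambda\epsilon)^{1/n}$. For all sufficiently small $\epsilon$,
\[
\sigma_\epsilon(A)\restriction_\lambda\ =\{\lambda+re^{i\theta}:\ 0\le r<r_\epsilon(\theta)\},
\]
where, uniformly in $\theta$,
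\[
r_\epsilon(\theta)=\rho+\rho^2\max_{\zeta\in W(H)}\re(e^{i\theta}\zeta)+O(\rho^3).
\]
In particular, $\max_\theta|r_\epsilon(\theta)-\rho|=w(H)\rho^2+O(\rho^3)$.
\end{thm}

\begin{proof}
The function $F(z)=z^nR(\lambda+z)=R_n+zR_{n-1}+O(z^2)$ is holomorphic and nonzero near $0$, so $\log\|F\|$ is Lipschitz there. Hence there is $r_0>0$ such that $\|R(\lambda+re^{i\theta})\|=r^{-n}\|F(re^{i\theta})\|$ is strictly decreasing on $0<r\le r_0$ for every $\theta$. For small $\epsilon$ the component therefore has the stated form, and $r=r_\epsilon(\theta)$ is the unique solution in $(0,r_0)$ of $r^n=\epsilon\|F(re^{i\theta})\|$.

Let $h(\theta)$ be the maximum in the statement. We have
\[
F^*F=R_n^*R_n+r\big(e^{i\theta}R_n^*R_{n-1}+e^{-i\theta}R_{n-1}^*R_n\big)+O(r^2).
\]
Under a Hermitian perturbation, the largest eigenvalue of a fixed Hermitian matrix changes by the largest eigenvalue of the compression of the perturbation to the top eigenspace, with an error quadratic in the norm of the perturbation \cite[Chapter II]{Kato}. Thus $\|F\|^2=C_\lambda^2\big(1+2nrh(\theta)+O(r^2)\big)$. It follows that $r=\rho\big(1+rh(\theta)+O(r^2)\big)$, which gives the expansion. Finally, $\max_\theta|h(\theta)|=w(H)$.
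\end{proof}

\textbf{Special Cases:}
\begin{enumerate}
\item Let $A$ be $2\times2$, with eigenvalues $\lambda\ne\lambda'$ and angle $\vartheta$ between its eigenvectors. Then $R_1=P$, $R_0=(I-P)/(\lambda-\lambda')$ and $C_\lambda=\csc\vartheta$, and $H$ is the scalar $-\cos^2\vartheta/(\lambda-\lambda')$. Hence
\[
\frac{\max r_\epsilon}{\min r_\epsilon}=1+\frac{2\cos\vartheta\cot\vartheta}{|\lambda-\lambda'|}\,\epsilon+O(\epsilon^2),
\]
in agreement with the computation in \cite[Section 3]{GMMSW}.

\item Let $A$ be upper bidiagonal of size $n+1$, with diagonal $(0,\dots,0,1)$ and all superdiagonal entries equal to $b>0$. As $b\to\infty$, the function $b^{-n}z^n(z-1)R(z)$ tends locally uniformly to the matrix unit in the top right corner; see \eqref{eq:bidiag} below. So $H\to1/n$ at $\lambda=0$. For every $n$, the error in Theorem \ref{thm:old} can therefore be of exact order $\epsilon^{2/n}$.
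\end{enumerate}

\section{Pseudospectra of Bidiagonal Matrices}\label{sec:bidiag}

We now show that Theorem \ref{thm:main} is optimal, even if the centers and radii of the circles may be chosen freely.

\begin{thm}\label{thm:sharp}
Let $N\ge2$ and $0<\delta\le1/50$. There is an $N\times N$ bidiagonal matrix $A$ such that the set of $\epsilon$ for which some boundary curve of $\sigma_\epsilon(A)$ is not $\delta$-round has logarithmic measure at least $K(N,\delta)/C$.
\end{thm}

We reduce the problem to polynomial lemniscates. In this section $p$ denotes an arbitrary nonconstant monic polynomial. Call a function $v$ \emph{admissible} if it has the form $-\log|p|$ or $\log\|R\|$, up to an additive constant. With finitely many exceptions, the level sets of $v$ are finite unions of disjoint Jordan curves. Let $X(v)\subset\mathbb R$ be the set of the remaining levels at which one of these curves is not $\delta$-round. Put
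\[
\Phi(N)=\sup_{\deg p=N}\big|X(-\log|p|)\big|.
\]

\begin{lem}\label{lem:stable}
Suppose that admissible functions $v_j$ converge to $v=-\log|p|$ locally uniformly off the zeros of $p$. Then $\liminf_j|X(v_j)\cap I|\ge|X(v)\cap I|$ for every interval $I$.
\end{lem}

\begin{proof}
Let $t\in X(v)$ avoid the countably many exceptional levels of the $v_j$, and let $\Gamma$ be a curve of $\{v=t\}$ that is not $\delta$-round. By Fatou's lemma it suffices to show that $t\in X(v_j)$ for all large $j$.

The curve $\Gamma$ has arbitrarily thin annular neighborhoods on whose two boundary curves $v-t$ has opposite signs. For large $j$ the same is true of $v_j-t$. Some curve of $\{v_j=t\}$ then lies in the annulus and separates its boundary curves. If $t\notin X(v_j)$ for infinitely many $j$, we obtain $\delta$-round separating curves in arbitrarily thin such annuli. Along a subsequence, their centers and radii converge to some $c$ and $\rho>0$. Passing to the limit in \eqref{eq:round} shows that $\Gamma$ is $\delta$-round, a contradiction.
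\end{proof}

\begin{lem}\label{lem:recursion}
For integers $1\le k\le m/2$,
\[
\Phi(m)\ge\Phi(m-k)+\Phi(k)+\frac m2\log^+\frac{k}{10\delta m}.
\]
\end{lem}

\begin{proof}
First let $p_0=z^{m-k}(z-1)^k$ and $\eta=k/m$. The critical points of $p_0$ lie in $[0,1]$, where $|p_0|<1$. So for $r>1$ the set $\{|p_0|=r^m\}$ is a single Jordan curve $\Gamma$ around both zeros. Suppose that $\Gamma$ satisfies \eqref{eq:round}. The function
\[
g(z)=\frac1m\log|p_0(z)|-\log r-\log\frac{|z-c|}{\rho}
\]
is harmonic outside $\Gamma$, including at infinity. It satisfies $|g|\le\delta$ on $\Gamma$, and hence outside $\Gamma$. For $|z-c|\ge e^\delta\rho$,
\[
g(z)=\log\frac\rho r-\re\sum_{j\ge1}\frac{\beta_j}{j(z-c)^j},\qquad\beta_j=(1-\eta)(-c)^j+\eta(1-c)^j.
\]
The Fourier coefficients of $g$ on $|z-c|=e^\delta\rho$ show that $\rho\le e^\delta r$ and $|\beta_j|\le2j\delta(e^\delta\rho)^j$. Consequently
\[
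\eta/2\le\eta(1-\eta)=\beta_2-\beta_1^2\le4\delta(1+\delta)e^{4\delta}r^2\le5\delta r^2.
\]
Thus $\Gamma$ is not $\delta$-round when $1<r^2<\eta/(10\delta)$. Its level is $-m\log r$, so $|X(-\log|p_0|)|\ge\frac m2\log^+\frac{\eta}{10\delta}$.

Now let $p_1,p_2$ be monic of degrees $m-k$ and $k$, and put
\[
p(z)=x^{m-k}p_1(z/x)\cdot y^kp_2\big((z-1)/y\big).
\]
Let $x,y>0$ tend to $0$ along a sequence with $y^k/x^{m-k}\to0$. Then, locally uniformly,
\[
p(z)\to p_0(z),\qquad x^{k-m}p(xz)\to(-1)^kp_1(z),\qquad y^{-k}p(1+yz)\to p_2(z).
\]
For a bounded interval $I$, the three intervals $I$, $I-(m-k)\log x$ and $I-k\log y$ are eventually disjoint. Roundness is invariant under translations and dilations. Three applications of Lemma \ref{lem:stable} therefore give
\[
\Phi(m)\ge\sum_{i=0}^2\big|X(-\log|p_i|)\cap I\big|.
\]
Let $I$ increase to $\mathbb R$, and take the supremum over $p_1$ and $p_2$.
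\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Given $p=\prod_{i=1}^N(z-a_i)$, let $A_b$ be the upper bidiagonal matrix with diagonal $a_1,\dots,a_N$ and all superdiagonal entries equal to $b>0$. Its resolvent is upper triangular, with
\begin{equation}\label{eq:bidiag}
\big((z-A_b)^{-1}\big)_{ij}=\frac{b^{\,j-i}}{(z-a_i)\cdots(z-a_j)}\qquad(i\le j).
\end{equation}
As $b\to\infty$, the function $\log\|(z-A_b)^{-1}\|-(N-1)\log b$ tends to $-\log|p|$ locally uniformly off the zeros of $p$. By Lemma \ref{lem:stable}, it suffices to prove that $\Phi(N)\ge K(N,\delta)/C$.

\textbf{Case 1: $N\delta\le1$.}
Let $N'=\min\big(N,\lfloor1/(20\delta)\rfloor\big)$. Then $N'\ge2$ and $N'\ge N/40$. Lemma \ref{lem:recursion} with $k=1$ gives
\[
\Phi(N)\ge\sum_{m=2}^{N'}\frac m2\log\frac1{10\delta m}\ge\frac{N'^2}{4}\max\Big(\log2,\ \log\frac1{10N\delta}\Big)\ge\frac{N^2}{C}\log\frac2{N\delta}.
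\]

\textbf{Case 2: $N\delta>1$.}
Let $h(x)=-x\log x-(1-x)\log(1-x)$ and $\gamma=\log2/(2h(21\delta))$. We show by induction that $\Phi(m)\ge\gamma m\log(m\delta)$ for all $m\ge1$. This is trivial for $m\le1/\delta$. For $m>1/\delta$ take $k=\lceil20\delta m\rceil$, so that $20\delta\le k/m\le21\delta<1/2$. Lemma \ref{lem:recursion} and the induction hypothesis give
\[
\Phi(m)\ge\gamma m\log(m\delta)-\gamma m\,h(k/m)+\frac m2\log2\ge\gamma m\log(m\delta).
\]
Since $h(21\delta)\le C\delta\log(1/\delta)$, we obtain
\[
\Phi(N)\ge\frac{N\log(N\delta)}{C\delta\log(1/\delta)}.
\]
Lemma \ref{lem:recursion} also shows that $\Phi$ is superadditive. With $N_0=\lfloor1/\delta\rfloor$, Case 1 then gives
\[
\Phi(N)\ge\lfloor N/N_0\rfloor\,\Phi(N_0)\ge\frac{N}{C\delta}.
\]
Averaging the last two bounds yields $\Phi(N)\ge K(N,\delta)/C$.
\end{proof}

\section{Finite Rank Operators}\label{sec:rank}

The definitions of Section \ref{sec:pseudo} make sense for finite rank operators on a complex Hilbert space. Since the bound in Theorem \ref{thm:main} depends only on the minimal polynomial, it carries over to this setting.

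\begin{cor}
Let $A$ be a bounded operator of finite rank $m$ on a complex Hilbert space, and let $0<\delta\le1/50$. For all $\epsilon>0$ outside a set of logarithmic measure at most $CK(m+1,\delta)$, the boundary of $\sigma_\epsilon(A)$ is a finite union of disjoint $\delta$-regular Jordan curves.
\end{cor}

\begin{proof}
If $\chi$ is the characteristic polynomial of the restriction of $A$ to its range, then $\chi(A)A=0$. So the minimal polynomial of $A$ has degree at most $m+1$, and Theorem \ref{thm:main} settles the finite dimensional case.

Otherwise, choose a finite dimensional subspace that properly contains the sum of the ranges of $A$ and $A^*$. It gives an orthogonal decomposition $A=A'\oplus0$, in which the matrix $A'$ itself has a nontrivial orthogonal summand equal to zero. Hence $A$ and $A'$ have the same spectrum, the same resolvent norms, and the same norms $\|R_n(\Gamma,c)\|$. Apply Theorem \ref{thm:main} to $A'$.
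\end{proof}

\begin{openqs}
For fixed $\delta\le1/50$, the largest possible logarithmic measure of the exceptional set for $N\times N$ matrices has order $N\log N$. We have not tried to optimize the constants, and we do not know whether its ratio to $N\log N$ converges. It is also natural to ask about compact operators of infinite rank. How fast must the singular values decay for the exceptional values of $\epsilon$ to have logarithmic density zero as $\epsilon\to0$?
\end{openqs}

\end{document}
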